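# Tail Matching: Reaching the Bayes Rate in Logarithmically Many Steps via Heavy-Tailed Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

HTMuon raises the singular values of the momentum matrix to a power $p$, interpolating between Muon ($p=0$) and SGD with momentum ($p=1$). It rests on the hypothesis that flat updates fit noise and hide the heavy tail of the weights. We prove this hypothesis for multi-output linear regression with input exponent $a$ and signal exponent $b$. Let $N$ and $B$ be the sample size and batch size per unit width. For $p<1$ with $a(1+p)>1$, and at least logarithmically many steps, the best infinite-width risk over learning-rate schedules, momentum and weight decay has exact order

$$\frac{N^{1/b}+B^{(1-p)/(a(1+p))}}{N}.$$

Hence, for $1<a<b$, every $p\in[\frac{b-a}{b+a},1)$ reaches the Bayes rate in $O(\log N)$ steps. Every other $p\in[0,1]$, including both endpoints, needs polynomially many steps. At the threshold, the update is exactly as heavy-tailed as the teacher. We also determine the trained weight spectrum and show that the distance from the Bayes rate can be read from it. A separate lower bound holds at finite width.

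## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix with the polar factor $UV^\top$ of its momentum $U\Sigma V^\top$. Pang et al. (2026) argue that this gives too much weight to noisy directions. They also argue that it suppresses the heavy-tailed weight spectra which Heavy-Tailed Self-Regularization (HT-SR) theory associates with good models. Their optimizer HTMuon uses $U\Sigma^pV^\top$ with $0<p<1$ and outperforms Muon in their experiments.

Their convergence theorem gives the same $O(\epsilon^{-4})$ complexity that is known for Muon and for SGD with momentum (SGDM). It therefore leaves three questions open. Can an intermediate exponent beat both endpoints when all three are optimally tuned? How large must $p$ be? Does the gain really correspond to the shape of the weight spectrum?

The main difficulty is the tuning. Muon injects noise at every step, but a well-chosen schedule, momentum or weight decay might remove that noise later. We prove that they cannot. We analyze the actual algorithm, with exact SVD and mini-batch gradients, on Gaussian regression with power-law data.

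For $1<a<b$, put $b_p=a\frac{1+p}{1-p}$ and $p^\star=\frac{b-a}{b+a}$. The infinite-width results are as follows.

| Optimizer | Best risk in $C\log N$ steps | Steps needed for the Bayes rate |
|---|---|---|
| Muon | $N^{-1+1/a}$, up to logarithms | $\Theta(N^{1-a/b})$ |
| HTMuon, $0<p<p^\star$ | $N^{-1+1/b_p}$, up to logarithms | $\Theta(N^{1-b_p/b})$ |
| **HTMuon, $p^\star\le p<1$** | $\Theta(N^{-1+1/b})$, **the Bayes rate** | $O(\log N)$ |
| SGDM | at least $(\log N)^{-O(1)}$ | $N^{\Omega(1)}$ |

Our contributions are:

- **A sharp scaling law.** We give upper and lower bounds that match up to constants in both sample size and batch size. To our knowledge, this is the first proof that an intermediate exponent has a better scaling law than optimally tuned Muon and SGDM.
- **The trained spectrum.** It consists of the teacher's power law, a plateau of noise, and a power law created by the optimizer. The length of the plateau determines the ratio of the risk to the Bayes rate.
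- **A finite-width lower bound.** The obstruction persists, up to a power of the number of steps, when the hyperparameters depend on the width.

## 2 Related Work

**Spectral optimizers.** Fractional spectral powers are also studied by Qi et al. (2026) and Dong and Sawin (2026). Shumaylov et al. (2026) and Massena et al. (2026) choose the exponent by local criteria, and Pethick (2026) identifies regimes that favor different Schatten norms.

Two works are closest to ours. Wu et al. (2026) describe a mode-wise trade-off between signal and noise, after replacing the gradient's Gram matrix by a multiple of the Hessian. Our limit shows that each mode normalizes itself by its own error. That feedback is absent from their surrogate and is what makes logarithmically many steps possible. Paquette et al. (2026) derive high-dimensional dynamics for Muon on matrix least squares without label noise. They compare it with SignSGD on power-law data at constant learning rates. Kim et al. (2026) and Chen et al. (2026) study the effect of batch size on Muon in associative memory.

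We use several earlier ideas. Ma et al. (2026) reduce deterministic Muon to scalar recursions and obtain rates free of the condition number. Step decay for least squares is analyzed by Ge et al. (2019). Zhang et al. (2019) relate preconditioning to the critical batch size. Our data model is a multi-output version of the usual source and capacity model (see Lin et al., 2024).

**Heavy-tailed spectra.** HT-SR theory is due to Martin and Mahoney (2021). Hodgkinson et al. (2025) model the origin of heavy tails, and Wilson et al. (2026) study why they predict model quality. Defilippis et al. (2025) relate spectra to scaling laws for regularized empirical risk minimizers. In our results, the spectrum and the risk both come from the trajectory of a given optimizer.

## 3 Motivation for Tail Matching

This section is informal and is not used in the proofs.

### 3.1 Background on Power-Law Exponents

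If the $k$-th eigenvalue of $W^\top W$ is of order $k^{-s}$, the eigenvalue density has power-law (PL) exponent $\alpha=1+1/s$. A smaller $\alpha$ is called more heavy-tailed.

In our model the inputs have variances $h_k=k^{-a}$. For $b>a$, the teacher has eigenvalues $k^{-(b-a)}$ and the initial population gradient has eigenvalues $k^{-(a+b)}$. Therefore

$$\alpha_{\rm teacher}=1+\frac1{b-a},\qquad \alpha_{\rm update}=1+\frac1{p(a+b)} .$$

The conditions $p\ge p^\star$, $\ b_p\ge b$ and $\alpha_{\rm update}\le\alpha_{\rm teacher}$ are equivalent. We call this condition *tail matching*.

### 3.2 Flat Updates Fit Too Many Directions

To learn the leading direction in $T$ steps, the learning rates must sum to at least a constant. A direction whose gradient is pure noise has singular value about $\sqrt{h_k/B}$. It performs a random walk, which costs at least about $h_k^{1+p}B^{-p}/T$ in risk.

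Feedback from the loss can reduce this cost to $1/N$, which is the cost of fitting that direction to the data. The two costs agree at $k=B^{1/b_p}$. So the optimizer is forced to fit $B^{1/b_p}$ directions, while only $N^{1/b}$ contain detectable signal.

## 4 Methodology

Call an $m\times n$ matrix *standard* if its entries are independent $\mathcal N(0,1/m)$.

**Assumption 4.1 (Data).** Let $m\ge n$, $a>0$ and $b>1$. Samples satisfy $y=W^*x+\xi$, where $x\sim\mathcal N(0,H)$ and $\xi\sim\mathcal N(0,I_m)$ are independent. Here $H=\operatorname{diag}(h_k)_{k\le n}$ with $h_k=k^{-a}$. The teacher is $W^*=Z_0\operatorname{diag}(k^{(a-b)/2})$ with $Z_0$ standard. The excess risk is

$$\mathcal R(W)=\|(W-W^*)H^{1/2}\|_F^2 .$$

Each of $T$ steps uses $Bm$ fresh samples, where $B\ge1$ is an integer. We write $N=BT$. Let $G_t$ be the batch average of $(W_tx-y)x^\top$, and let $\rho(M)=U\Sigma^pV^\top$ for a compact SVD $M=U\Sigma V^\top$. Starting from $W_1=M_0=0$, HTMuon performs

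$$M_t=\beta M_{t-1}+G_t,\qquad W_{t+1}=d_tW_t-\eta_t\,\rho(M_t),\qquad d_t=1-\lambda\eta_t. \tag{1}$$

By homogeneity, the factor $1-\beta$ and the shape factor used by Pang et al. are absorbed into $\eta_t$, with $\lambda\eta_t$ unchanged.

**Definition 4.2 (Tuning).** A *tuning* consists of $\eta_1,\dots,\eta_T\ge0$, $\beta\in[0,1)$ and $\lambda\ge0$ with $\lambda\eta_t\le1-\beta$ for all $t$. It is *nonzero* if some $\eta_t>0$. Its risk is

$$\mathcal E=\liminf_{n\to\infty}\mathbb E\,\mathcal R(W_{T+1}),$$

along any fixed sequence $m=m(n)\ge n$. Let $\mathcal E_p^*(B,T)$ be the infimum of $\mathcal E$ over all tunings.

The constraint on $\lambda$ says that weight decay forgets no faster than momentum does. No stability or monotonicity condition is placed on the learning rates.

Set

$$\varepsilon=B^{-1/2},\qquad\theta=\frac{a(1+p)}2,\qquad\nu=\frac{1-p}2,$$

so that $b_p=\theta/\nu$. Let $f_0,\dots,f_T$ be the standard basis of $\mathbb R^{T+1}$. For each *mode* $k\ge1$, put $u^*=k^{-b/2}f_0$ and $u_1=\mu_0=0$, and define

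$$\mu_t=\beta\mu_{t-1}+u_t-u^*+\varepsilon f_t,\qquad g_t=\eta_tk^{-\theta}|\mu_t|^{p-1},\qquad u_{t+1}=d_tu_t-g_t\mu_t . \tag{2}$$

This is well defined because $\langle\mu_t,f_t\rangle=\varepsilon$. The coordinate $f_0$ carries the signal, and $f_t$ carries the noise of step $t$. Put

$$\mathcal E_k=|u_{T+1}-u^*|^2,\qquad w_k=k^a|u_{T+1}|^2,\qquad s_k=\sup_{|S|=k}\ \min_{j\in S}w_j .$$

Thus $(s_k)$ is the decreasing rearrangement of $(w_k)$.

**Lemma 4.3 (Proof in Appendix A.2).** Fix $p\in[0,1]$, $B$, $T$ and a tuning.

1. We have $\mathcal E\ge\sum_k\mathcal E_k$. If $a(1+p)>1$, then $\mathbb E\,\mathcal R(W_{T+1})\to\sum_k\mathcal E_k$.
2. If $p>0$, the $k$-th largest eigenvalue of $W_{T+1}^\top W_{T+1}$ tends to $s_k$ in probability. If $p=0$, it is at least $s_k-o_P(1)$.

## 5 Theoretical Analysis

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sigma_j(\cdot)$ for the $j$-th largest singular value. The positive constants $c,C$, and those implied by $\asymp$, depend only on $a,b,p$. For $p<1$, put

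$$K=\max\{N^{1/b},\,B^{1/b_p}\}.$$

Every estimator based on the $Nm$ samples satisfies (Appendix A.1)

$$\mathbb E\,\mathcal R\ \ge\ \sum_{k\le n}\frac1{k^b+N}. \tag{3}$$

As $n\to\infty$, the right side has order $N^{-1+1/b}$. We call this the *Bayes rate*.

### 5.1 The Scaling Law of Each Exponent

**Theorem 5.1 (Scaling law).**

1. Let $p\in[0,1)$ and $a(1+p)>1$. Then $\mathcal E^*_p(B,T)\ge cK/N$ for all $B$ and $T$. If $T\ge C\log(2B)$, then
$$\mathcal E_p^*(B,T)\asymp\frac{N^{1/b}+B^{1/b_p}}{N}.$$
An explicit step-decay tuning with $\beta=\lambda=0$ attains this order.
2. If $a(1+p)\le1$, every nonzero tuning has $\mathcal E=\infty$.
3. For SGDM, $\mathcal E_1^*(B,T)\ge c\,T^{-2b(1+1/a)}$ for every $B$.

The proof is in Appendices A.3–A.5. The second term in part 1 is the cost of flattening the update. It exceeds the first once the batch size passes the critical value $N^{b_p/b}$. Since $T=N/B$, we obtain the following.

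**Corollary 5.2 (Tail matching).** Let $1<a<b$ and $N\to\infty$.

- If $p^\star\le p<1$, HTMuon attains the Bayes rate in $O(\log N)$ steps.
- If $0\le p<p^\star$, order $N^{1-b_p/b}$ steps are necessary and sufficient. For Muon this is $N^{1-a/b}$.
- If $p=1$, at least order $N^{a(b-1)/(2b^2(a+1))}$ steps are necessary.

Below $p^\star$, every increase in $p$ gives a polynomial improvement. A small exponent can be enough: the default $p=1/8$ of Pang et al. matches every teacher with $b\le9a/7$.

### 5.2 From Updates to Weights

**Theorem 5.3 (Weight spectrum).** Let $p\in[0,1)$, $a(1+p)>1$ and $b>a$. Put $\Delta=K^a/N$.

1. For every nonzero tuning, $k^{ap}s_k$ has a positive finite limit as $k\to\infty$.
2. If $K\ge4N^{1/b}$, then every tuning with $\mathcal E<1/4$ has $s_k\ge c\Delta$ for all $k\le K/4$.
3. For the step-decay tuning of Theorem 5.1,
$$s_k\asymp\begin{cases}k^{-(b-a)}+\Delta,&k\le K,\\ \Delta\,(K/k)^{ap},&k>K.\end{cases}$$

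The proof is in Appendix A.6. By part 1, HTMuon produces a power law with $\alpha=1+1/(ap)$, whereas Muon's eigenvalues stay above a positive floor. This exponent is the same for good and bad tunings, so it does not by itself measure quality.

Part 3 identifies a feature that does. The spectrum follows the teacher until $k_0=\Delta^{-1/(b-a)}$ and is then flat, up to constants, until $K$. Since $(K/k_0)^{b-a}=K^b/N$, Theorem 5.1 gives

$$\frac{\text{risk}}{\text{Bayes rate}}\ \asymp\ \Big(\frac K{k_0}\Big)^{1-a/b}.$$

So these models attain the Bayes rate exactly when the plateau has bounded length on a log-log plot. By part 2, no retuning removes the excess eigenvalues beyond the critical batch size.

### 5.3 Finite Width

Theorem 5.1 fixes the tuning before the width grows. The next result lets it depend on the width.

**Theorem 5.4 (Finite width).** Let $p\in[0,1)$ and $m\ge4n$. For all $n,B,T$ and every tuning,

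$$\mathbb E\,\mathcal R(W_{T+1})\ \ge\ c\,\min\Big\{1,\ T^{-C}\sum_{k\le n}\min\big(B^{-1},\,B^{-p}k^{-a(1+p)}\big)\Big\}.$$

The proof is in Appendix A.7. Suppose that $a(1+p)>1$, $n\ge B^{1/b_p}$ and $T=N^{o(1)}$. Then the bound is $N^{-1+1/b_p-o(1)}$, in agreement with Theorem 5.1. If instead $a(1+p)<1$, reaching a small constant risk requires $N\ge n^{\Omega(1)}$. For $1/2<a<1$ this applies to Muon, while HTMuon with $p>1/a-1$ needs only $N=O(1)$.

## 6 Conclusion

In power-law regression, heavy-tailed spectral correction improves the scaling law itself. Any exponent below one lets each direction normalize its own progress. An exponent below $p^\star$ also forces the optimizer to fit noise at large batch sizes, and this noise appears as a plateau in the weight spectrum. Exponents in $[p^\star,1)$ keep the first effect and avoid the second.

## Limitations

The model is one linear layer with Gaussian data, weak signal per output, and a teacher with independent columns in the eigenbasis of $H$. The batch size is constant and at least the width. We use exact SVD, so a fixed number of Newton–Schulz iterations is not covered. The upper bound is an infinite-width limit without a convergence rate, and its schedule uses $a$ and $b$. We have not optimized the SGDM exponent or the power of $T$ in Theorem 5.4.

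## A Proofs

### A.1 Standard Facts and the Bayes Bound

We use four standard facts.

- **(F1)** Let $l\ge n$. With probability at least $1-2e^{-s^2/2}$, all singular values of an $l\times n$ matrix of independent $\mathcal N(0,1)$ entries lie within $\sqrt n+s$ of $\sqrt l$ (Davidson and Szarek, 2001).
- **(F2)** On positive matrices, $A\mapsto A^p$ is operator monotone for $p\in[0,1]$, and inversion is operator convex (Bhatia, 1997).
- **(F3)** For $r$ matrices, $\sigma_j(\sum_i A_i)\le\sum_i\sigma_{\lceil j/r\rceil}(A_i)$ and $\sigma_j(\prod_i A_i)\le\prod_i\sigma_{\lceil j/r\rceil}(A_i)$. These follow from the Weyl inequalities (Bhatia, 1997).
- **(F4)** A polynomial of degree at most $T$ satisfies $\max_{[0,h]}|P'|\le2T^2h^{-1}\max_{[0,h]}|P|$. This is Markov's inequality (Borwein and Erdélyi, 1995).

**Proof of (3).** The rows of $W^*$ are independent $\mathcal N(0,\Pi)$ with $\Pi=\operatorname{diag}(k^{a-b})/m$. Each has posterior covariance $(\Pi^{-1}+\sum xx^\top)^{-1}$, where the sum is over all inputs. By (F2), the Bayes risk is at least $m\operatorname{tr}[H(\Pi^{-1}+NmH)^{-1}]$. This equals the right side of (3). $\square$

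### A.2 Proof of Lemma 4.3

Let $S_t$ be the batch average of $H^{-1/2}xx^\top H^{-1/2}$. Given the inputs, the label-noise part of $G_tH^{-1/2}$ has independent Gaussian rows with covariance $S_t/(Bm)$. Hence

$$G_tH^{-1/2}=E_tS_t+\varepsilon Z_tS_t^{1/2},\qquad E_t=(W_t-W^*)H^{1/2}, \tag{4}$$

where the $Z_t$ are standard and all the $Z_t$ and $S_t$ are independent.

**Moment bounds.** We have $M^\top M\preceq\|MH^{-1/2}\|^2H$. So (F2) gives

$$\|\rho(M)H^{-p/2}\|\le\|MH^{-1/2}\|^p.$$

By (F1), every moment of $\|Z_t\|$ and $\|S_t\|$ is bounded uniformly in $n$. Also $\|E_t\|\le\|W_t\|+\|Z_0\|$. Induction using (1) and (4) shows that

$$\text{every moment of }\|M_tH^{-1/2}\|\text{ and }\|W_tH^{-p/2}\|\text{ is bounded uniformly in }n. \tag{5}$$

**Convergence of columns.** Put $S_0=I$, and let $J_k$ be the matrix with columns $Z_tS_t^{1/2}e_k$ for $0\le t\le T$. For fixed $j,k$ we have $(S_t)_{jk}\to\delta_{jk}$. The law of large numbers, conditional on the inputs, then gives $J_j^\top J_k\to\delta_{jk}I$ in probability.

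We prove by induction on $t$ that, for every fixed $k$,

$$h_k^{1/2}W_te_k=J_ku_t+o_P(1),\qquad h_k^{-1/2}M_te_k=J_k\mu_t+o_P(1). \tag{6}$$

The errors are in Euclidean norm. Both claims hold for $W_1$ and $M_0$. Assume them for $W_t$ and $M_{t-1}$.

The vector $(S_t-I)e_k$ is centered and independent of $E_t$, with covariance at most $2I/(Bm)$. By (5), $\mathbb E\|E_t\|_F^2=O(\operatorname{tr}H)=o(n)$. Therefore $E_t(S_t-I)e_k=o_P(1)$, and (4) gives the claim for $M_t$.

Next put $r=h_k^{1/2}|\mu_t|>0$. By the claim just proved, each fixed coordinate of $(M_t^\top M_t-r^2)e_k$ tends to zero. For $L\ge k$, the coordinates beyond $L$ have total norm at most $h_L^{1/2}\|M_tH^{-1/2}\|\,|M_te_k|$. Letting $L\to\infty$ and using (5), the whole vector is $o_P(1)$.

For $s\ge0$ we have

$$|s^p-r^{p-1}s|\le r^{p-1}|s-r|\le r^{p-2}|s^2-r^2|,$$

because $(s/r)^p$ lies between $s/r$ and $1$. Expanding $e_k$ in right singular vectors gives

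$$|\rho(M_t)e_k-r^{p-1}M_te_k|\le r^{p-2}\,|(M_t^\top M_t-r^2)e_k|=o_P(1).$$

Thus $h_k^{1/2}\rho(M_t)e_k=k^{-\theta}|\mu_t|^{p-1}J_k\mu_t+o_P(1)$. This proves (6) for $W_{t+1}$.

**Risk.** By (5) and (6), $\mathbb E|E_{T+1}e_k|^2\to\mathcal E_k$. Fatou's lemma gives $\mathcal E\ge\sum_k\mathcal E_k$. By (5), $\mathbb E|E_{T+1}e_k|^2=O(k^{-2\theta}+k^{-b})$ uniformly in $n$. So dominated convergence applies when $2\theta>1$.

**Spectrum.** By (6), the Gram matrix of the first $L$ columns of $W_{T+1}$ tends to $\operatorname{diag}(w_1,\dots,w_L)$. Restoring the other columns cannot decrease a singular value. It increases each by at most $h_L^{p/2}\|W_{T+1}H^{-p/2}\|$. Let $L\to\infty$. $\square$

### A.3 The Lower Bound for Every Tuning

**Lemma A.1.** Let $p\in[0,1)$ and suppose that $\mathcal E_1<1/4$. For every mode with $B^{1/b}\le k\le B^{1/b_p}$, the component $u^\perp$ of $u_{T+1}$ orthogonal to $f_0$ satisfies $|u^\perp|^2\ge1/(48^2N)$.

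**Proof.** Put $\omega_t=1+\beta+\dots+\beta^{t-1}$ and $D_t=\prod_{i=t}^Td_i$, with $D_{T+1}=1$. Define $\Omega_0=0$ and $\Omega_t=d_t\Omega_{t-1}+\eta_t\omega_t^p$.

Since $\lambda\Omega_t=d_t\lambda\Omega_{t-1}+(1-d_t)\omega_t^p$, induction gives $\lambda\Omega_t\le\omega_t^p$. Hence $\Omega_t-\Omega_{t-1}=\eta_t(\omega_t^p-\lambda\Omega_{t-1})\ge0$. Write

$$\Omega=\Omega_T=\sum_t\eta_t\omega_t^pD_{t+1}.$$

*Step 1: learning the first mode forces large gains.* For any mode, let $\bar u=\max_{t\le T+1}|u_t|$ and $y=\bar u+|u^*|+\varepsilon$. By (2),

$$|\mu_t|\le\omega_ty,\qquad \bar u\le k^{-\theta}\Omega\,y^p. \tag{7}$$

For $k=1$, the hypothesis gives $\bar u\ge1/2$, so $y\le5\bar u$. Then (7) gives $\Omega\ge1/5$.

For a mode in the stated range, $|u^*|\le\varepsilon$ and $\varepsilon^{1-p}\le k^{-\theta}$. Since $y\ge\varepsilon$, (7) gives

$$y^{1-p}\le k^{-\theta}\Omega+2\varepsilon^{1-p}\le11k^{-\theta}\Omega .$$

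Therefore

$$g_t\omega_t\ge\frac{\eta_t\omega_t^p}{11\,\Omega}. \tag{8}$$

*Step 2: large gains transmit noise.* For real numbers $\phi_1,\dots,\phi_T$, take the inner product of (2) with $\varepsilon^{-1}\sum_t\phi_tf_t$. The resulting scalars start from zero and satisfy

$$\hat\mu_t=\beta\hat\mu_{t-1}+\hat u_t+\phi_t,\qquad\hat u_{t+1}=d_t\hat u_t-g_t\hat\mu_t .$$

The gains $g_t$ do not depend on $\phi$.

Let $t_0\ge1$ be the first $t$ with $D_{t+1}\ge1/4$. Choose $\phi_t=-\hat u_t-\mathbf 1_{t\ge t_0}$ recursively. Then $\hat u_t=0$ for $t\le t_0$. For $t\ge t_0$ we get $\hat\mu_t=-\omega_{t-t_0+1}$ and

$$D_{t+1}\hat u_{t+1}=\sum_{s=t_0}^tg_s\,\omega_{s-t_0+1}D_{s+1}.$$

With $L=\hat u_{T+1}$, it follows that $0\le\hat u_t\le4L$ and $|\phi_t|\le1+4L$. By Cauchy–Schwarz,

$$L\le\varepsilon^{-1}|u^\perp|\sqrt T\,(1+4L)=|u^\perp|\sqrt N\,(1+4L). \tag{9}$$

*Step 3: a lower bound on $L$.* Let $t_1\ge1$ be the first $t$ with $D_{t+1}\ge1/2$. We claim that $\omega_{s-t_0+1}\ge\omega_s/2$ for $s\ge t_1$. This is clear if $t_0=1$. Otherwise $D_{t_0}<1/4$, and $d_i\ge\beta$ gives $\beta^{s-t_0+1}\le D_{t_0}/D_{s+1}<1/2$, which proves the claim.

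Also, either $t_1=1$ or $D_{t_1}<1/2$. So

$$\sum_{s\ge t_1}\eta_s\omega_s^pD_{s+1}=\Omega-D_{t_1}\Omega_{t_1-1}\ge\Omega/2 .$$

With (8), this gives $L\ge1/44$. Then (9) gives $|u^\perp|\sqrt N\ge1/48$. $\square$

**Lower bound in Theorem 5.1(1).** Here $b_p>1$, so $K\le N$. If $\mathcal E_1\ge1/4$, the bound follows at once. Otherwise, Lemmas 4.3 and A.1 give

$$\mathcal E\ge\frac{B^{1/b_p}-B^{1/b}-1}{48^2N}.$$

By (3), also $\mathcal E\ge cN^{1/b}/N$. Together these give $\mathcal E\ge cK/N$. $\square$

### A.4 The Upper Bound

Take $\beta=\lambda=0$. For a mode $k$, put $v_t=|u_t-u^*|^2/\varepsilon^2$ and $\gamma=\eta_t\varepsilon^{p-1}k^{-\theta}$. Since $f_t\perp u_t-u^*$, recursion (2) becomes $v_{t+1}=F_\gamma(v_t)$, where

$$F_\gamma(v)=v-2gv+g^2(1+v),\qquad g=\gamma(1+v)^{-\nu}.$$

Let $V(\gamma)$ be the solution of $V(1+V)^{\nu-1}=\gamma$. It is increasing, with $V(\gamma)\ge\gamma$ and $V(\gamma)\asymp\gamma+\gamma^{1/\nu}$.

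**Lemma A.2.** The interval $[0,2V(\gamma)]$ is invariant under $F_{\gamma'}$ for every $0<\gamma'\le\gamma$. There is $C_0=C_0(p)$ such that $\ell$ applications of $F_\gamma$ bring $v$ into this interval whenever

$$\ell\gamma\ge C_0\big(v^\nu+\log_+(v/V(\gamma))\big).$$

**Proof.** Write $V=V(\gamma)$. If $v\ge V$, then $g\le v/(1+v)$, so $F_\gamma(v)\le(1-g)v$. If $v\le V$, then

$$F_\gamma(v)\le V+\gamma^2(1+V)^{p}=V+\frac{V^2}{1+V}\le2V .$$

These two bounds, applied with $\gamma'$, prove invariance.

Suppose that the current value is at most $z$, where $z>2V$. Then $\gamma<(1+z)^\nu$. Until the value enters $[0,2V]$, each step multiplies it by at most $1-\gamma(1+z)^{-\nu}$. So it falls to at most $\max(z/2,2V)$ within $2(1+z^\nu)/\gamma$ steps. Sum this over the levels $z=2^{-i}v>2V$. $\square$

Since $V(2\gamma)\le CV(\gamma)$ and $V(\gamma)^\nu\le C(1+\gamma)$, there is $C_1\ge1$ such that

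$$\ell\gamma\ge C_1(1+\gamma)\quad\Longrightarrow\quad F_\gamma^{\ell}\big([0,2V(2\gamma)]\big)\subset[0,2V(\gamma)]. \tag{10}$$

**The schedule.** Let $A\ge2$ be a large constant and $J=\lceil\log_2(AK^\theta)\rceil$. Divide the $T$ steps into stages $j=0,\dots,J$. Stage $j$ has length at least $C_1+T/(4(j+1)^2)$ and learning rate

$$\eta=2^{-j}A\,\varepsilon^{1-p}K^\theta/T .$$

Since $K\le BT$ and $\sum_j1/(4(j+1)^2)<1/2$, such a division exists when $T\ge C\log(2B)$. Enlarging $C$, we also have $T\ge2A$. For mode $k$ put $r=K/k$. In stage $j$ its parameter is $\gamma_j=2^{-j}Ar^\theta/T$.

**Modes $k\le K$.** The initial value $v_1=Bk^{-b}$ satisfies $v_1\le r^b/T$, because $K^b\ge N$. It also satisfies $v_1\le r^{b_p}$. If $b\le b_p$, this follows from the first bound. If $b>b_p$, it follows from $B\le K^{b_p}$.

Hence $v_1^\nu\le r^\theta$ and $v_1/V(\gamma_0)\le r^b$. Stage $0$ has $\ell\gamma_0\ge Ar^\theta/4$. For large $A$, Lemma A.2 shows that this stage ends in $[0,2V(\gamma_0)]$.

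Let $j\ge1$ be the first index with $T\gamma_j<4C_1(j+1)^2$. Then $j\le\lceil\log_2(Ar^\theta)\rceil\le J$. Each stage $1\le i<j$ satisfies the hypothesis of (10). So stage $j-1$ ends in $[0,2V(2\gamma_j)]$, and the value stays there by invariance. Therefore

$$\mathcal E_k=\varepsilon^2v_{T+1}\le\frac{C\,(1+\log(K/k))^{2/\nu}}N\qquad(k\le K). \tag{11}$$

These terms sum to at most $CK/N$, because $\int_0^1(1+\log(1/s))^{2/\nu}ds<\infty$.

**Modes $k>K$.** Here $g_t\le\gamma_0\le1/2$, and (2) gives

$$u_{T+1}=\sum_tc_t\,(u^*-\varepsilon f_t),\qquad c_t=g_t\prod_{s>t}(1-g_s)\in[0,\gamma_0],\qquad\sum_tc_t\le1. \tag{12}$$

Thus $\mathcal E_k\le k^{-b}+A^2r^{2\theta}/N$. Since $2\theta>1$ and $K^b\ge N$, these terms also sum to at most $CK/N$. Lemma 4.3 completes the proof of Theorem 5.1(1). $\square$

### A.5 Parts 2 and 3 of Theorem 5.1

**Part 2.** Fix a nonzero tuning and let $k\to\infty$. Induction in (2) gives $u_t\to0$ and $\mu_t\to\varepsilon\chi_t$, where $\chi_t=\sum_{s=1}^t\beta^{t-s}f_s$. Hence, for any $a>0$ and $p\in[0,1]$,

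$$k^\theta u_{T+1}\ \longrightarrow\ -\varepsilon^p\sum_t\eta_tD_{t+1}|\chi_t|^{p-1}\chi_t\ \ne\ 0. \tag{13}$$

The limit is nonzero because all $\chi_t$ have nonnegative coordinates, and $D_{t+1}=1$ at the last $t$ with $\eta_t>0$. If $2\theta\le1$, then $\sum_k|u_{T+1}|^2=\infty$, while $\sum_k|u^*|^2<\infty$. So $\mathcal E=\infty$. $\square$

**Part 3.** For $p=1$ we have $g_t=\eta_th_k$. Therefore $\langle u^*-u_{T+1},f_0\rangle=k^{-b/2}P(h_k)$ for a polynomial $P$ of degree at most $T$ with $P(0)=1$.

Let $L=\lceil8aT^2\rceil$ and $\delta=h_L/(4T^2)$. By (F4), there is an interval $I\subset[0,h_L]$ of length $\delta$ on which $|P|\ge1/2$. For $k\ge L$, consecutive $h_k$ differ by at most $ah_L/L\le\delta/2$. So the closed upper half of $I$ contains some $h_k\ge\delta/2$.

This index satisfies $k\le L(8T^2)^{1/a}\le CT^{2+2/a}$, and $\mathcal E\ge\mathcal E_k\ge k^{-b}/4$. $\square$

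### A.6 Proof of Theorem 5.3

**Part 1.** By (13) and $2\theta-a=ap$, the sequence $k^{ap}w_k$ has a positive finite limit. Decreasing rearrangement preserves this limit.

**Part 2.** Here $K=B^{1/b_p}\ge4B^{1/b}$. Lemma A.1 gives $w_j\ge c\Delta$ for every integer $j\in[K/2,K]$. There are at least $K/4$ such integers.

**Part 3.** For $k\le K$, (11) gives $k^a\mathcal E_k\le C\Delta$. Hence

$$\big|\sqrt{w_k}-k^{(a-b)/2}\big|\le C\sqrt\Delta\qquad(k\le K). \tag{14}$$

For $k>K$, (12) and $k^{-b}\le1/N$ give $|u_{T+1}|^2\le2A^2r^{2\theta}/N$.

For the reverse bound, note that $v_{t+1}\le v_t+\gamma_0^2$, so $v_t\le(1+A^2)/T$. Thus $g_t\ge c\gamma_0$ throughout stage $0$. Also $\prod_s(1-g_s)\ge e^{-2A}$. So at least $T/4$ of the coefficients in (12) satisfy $c_t\ge c\gamma_0$, and $|u_{T+1}|^2\ge cr^{2\theta}/N$. Therefore

$$w_k\asymp\Delta\,(K/k)^{ap}\qquad(k>K). \tag{15}$$

By (14) and (15), $w_k$ is at most a constant times the claimed profile. That profile is nonincreasing, so the same bound holds for $s_k$.

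Applying (15) to the $k$ integers in $(K,K+k]$ gives $s_k\ge c\Delta(K/(K+k))^{ap}$. For $k\le K$, applying (14) to $1,\dots,k$ gives $\sqrt{s_k}\ge k^{(a-b)/2}-C\sqrt\Delta$. These two inequalities give the lower bound. $\square$

### A.7 Proof of Theorem 5.4

The idea is to isolate a random rotation in one update. Later gradients reveal this rotation only through noise, so later steps cannot cancel it.

Write the $k$-th summand in the theorem as $\varepsilon^2\psi_k^2$, where $\psi_k=\min(1,\varepsilon^{p-1}k^{-\theta})$. If $T>n$ or $n\le C$, the theorem follows from (3), which gives risk at least $1/(2BT)$. The summands with $k<B^{1/b}$ are also covered by (3). So we assume that $T\le n$, that $n$ is large, and that the sum runs over $B^{1/b}\le k\le n$.

**Step 1: choice of the update.** Let $\Lambda_0=0$ and $\Lambda_t=d_t\Lambda_{t-1}+\eta_t$. As in Lemma A.1, this sequence is nondecreasing. Put $\Lambda=\Lambda_T=\sum_t\eta_tD_{t+1}$, and let $\tau$ maximize $\eta_tD_{t+1}$. If $\Lambda>0$, then $\eta_\tau\le\Lambda_\tau\le\Lambda$ gives

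$$\eta_\tau\ge\Lambda/T,\qquad D_{\tau+1}\ge1/T. \tag{16}$$

Each $-W_t$ is a nonnegative combination of earlier matrices $\rho(M_s)$, with total weight at most $\Lambda$.

**Step 2: conditioning.** Condition on all $S_t$ and on $Z_0,\dots,Z_{\tau-1}$. By (4), $M_\tau H^{-1/2}=X+\varepsilon Z_\tau S_\tau^{1/2}$ with $X$ known. Choose a subspace $\mathcal F\subset\mathbb R^m$ of dimension $m-n$ orthogonal to the columns of $X$.

Write the projection of $Z_\tau$ onto $\mathcal F$ in polar form $QR$, where $R\succ0$ is $n\times n$. By rotation invariance, $Q$ is a uniform orthonormal $n$-frame in $\mathcal F$, independent of $(R,\,Z_\tau-QR)$. Condition on this pair too, and call the resulting $\sigma$-field $\mathcal G$.

The matrices $Z_\tau^\top Z_\tau$ and $M_\tau^\top M_\tau\succ0$ are $\mathcal G$-measurable. So are

$$L=RS_\tau^{1/2},\qquad\Gamma=\eta_\tau H^{1/2}(M_\tau^\top M_\tau)^{-\nu}H^{1/2}.$$

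Call the following $\mathcal G$-measurable event *good*:

- $\|Z_t\|\le C$ for $0\le t\le\tau$, and $|Z_0e_1|\ge1/2$;
- $\|R^{-1}\|\le C$, and $\|S_t\|,\|S_t^{-1}\|\le C$ for all $t$.

By (F1) and $m\ge4n$, its probability is at least $1-CTe^{-cn}\ge1/2$. We work on this event from now on.

Suppose that $\Lambda\le c_1/T$ for a small constant $c_1$. Induction using (4) gives $\|G_t\|\le C$ and $\|W_{t+1}\|\le\Lambda(CT)^p\le1/4$. The first column then contributes at least $1/16$ to the risk, and the theorem follows. So assume that $\Lambda>c_1/T$.

**Step 3: $\Gamma$ has many large eigenvalues.** Put

$$\varphi(j)=\varepsilon j^{-a/2}+j^{-(a+b)/2}+(\Lambda j^{-a})^{1/(1-p)},\qquad z=\max_{t\le\tau,\ j\le n}\frac{\sigma_j(G_t)}{\varphi(j)}.$$

We have $\varphi(j/r)\le r^C\varphi(j)$ for $r\ge1$. So for $t\le\tau$, (F3) gives

$$\sigma_j(M_t)\le T^Cz\,\varphi(j),\qquad\sigma_j(W_t)\le T^C\Lambda\,(z\varphi(j))^p.$$

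Apply (F3) to (4) and use $\Lambda j^{-a}\le\varphi(j)^{1-p}$. This yields

$$\sigma_j(G_t)\le C\big[T^C\Lambda(z\varphi(j))^pj^{-a}+j^{-(a+b)/2}+\varepsilon j^{-a/2}\big]\le C(T^Cz^p+1)\,\varphi(j).$$

Thus $z\le C(T^Cz^p+1)$. Since $p<1$, we get $z\le CT^C$.

Fix $k$ with $B^{1/b}\le k\le n$, and let $j=\lceil k/2\rceil$. Consider the vectors $v$ supported on the first $k$ coordinates for which $H^{-1/2}v$ is orthogonal to the top $j-1$ right singular vectors of $M_\tau$. They form a space of dimension at least $j$. On this space,

$$v^\top\Gamma^{-1}v\le\eta_\tau^{-1}k^a\,\sigma_j(M_\tau)^{1-p}\,|v|^2.$$

For these $k$, the second term of $\varphi(k)$ is at most the first. The min-max principle, (16) and $\Lambda>c_1/T$ now give

$$\sigma_{\lceil k/2\rceil}(\Gamma)\ge cT^{-C}\Lambda k^{-a}\varphi(k)^{p-1}\ge cT^{-C}\psi_k. \tag{17}$$

**Step 4: what later steps observe.** We have $\eta_\tau\rho(M_\tau)H^{1/2}=M_\tau H^{-1/2}\Gamma$. Therefore both $M_\tau H^{-1/2}-\varepsilon QL$ and $E_{\tau+1}+\varepsilon QL\Gamma$ are $\mathcal G$-measurable.

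For $t>\tau$ put $\delta_t=\prod_{\tau<i<t}d_i$. For $\tau<t\le T$ define

$$Y_t=QP_t+Z_t,\qquad P_t=\big(\beta L\,\mathbf 1_{t=\tau+1}-\delta_tL\Gamma S_t\big)S_t^{-1/2}.$$

Given $\mathcal G$, the matrices $M_t$ and $E_{t+1}+\varepsilon\delta_{t+1}QL\Gamma$ are functions of $Y_{\tau+1},\dots,Y_t$. This follows by induction. By (4), $M_tH^{-1/2}$ equals $\varepsilon Y_tS_t^{1/2}$ plus a function of the earlier observations, and (1) then gives the claim for $E_{t+1}$.

Let $\operatorname{mmse}$ denote the minimum mean squared error given $\mathcal G$ and all the $Y_t$. Let $L\Gamma$ have singular values $\ell_i$ and left singular vectors $o_i$, and put $q_i=Qo_i$. Since $\delta_{T+1}=D_{\tau+1}$,

$$\mathbb E[\mathcal R(W_{T+1})\mid\mathcal G]\ge\varepsilon^2D_{\tau+1}^2\operatorname{mmse}(QL\Gamma)=\varepsilon^2D_{\tau+1}^2\sum_i\ell_i^2\operatorname{mmse}(q_i). \tag{18}$$

**Step 5: the estimation error.** Revealing the vectors $q_j$ for $j\ne i$ can only decrease $\operatorname{mmse}(q_i)$. Then $q_i$ is uniform on the unit sphere of a subspace of dimension $d=m-2n+1$. It is observed through the matrices $q_io_i^\top P_t+Z_t$. The total signal strength is

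$$r^2=\sum_t|P_t^\top o_i|^2\le C(1+T\ell_i^2).$$

The posterior density is proportional to $\exp(m\langle y,q\rangle)$, where $y=r^2q_i+r\xi'$ and $\xi'\sim\mathcal N(0,I_d/m)$. If $y=0$, the posterior variance is $1$.

Otherwise, put $\kappa=m|y|$ and $\zeta=\langle q,y/|y|\rangle$. The posterior density of $\zeta$ is proportional to $e^{\kappa\zeta}(1-\zeta^2)^{(d-3)/2}$. Integration by parts gives $\kappa\,\mathbb E(1-\zeta^2)=(d-1)\,\mathbb E\zeta$. Consider separately the cases $\mathbb E\zeta\le1/2$ and $\mathbb E\zeta>1/2$. The posterior variance satisfies

$$1-(\mathbb E\zeta)^2\ge\min\Big\{\frac34,\frac{d-1}{2\kappa}\Big\}\ge\min\Big\{\frac34,\frac1{4|y|}\Big\}.$$

With probability at least $3/4$ we have $|y|\le r^2+2r$. Hence $\operatorname{mmse}(q_i)\ge c/(1+T\ell_i^2)$.

Finally, $\ell_i\ge c\,\sigma_i(\Gamma)$ on the good event. Each $i$ equals $\lceil k/2\rceil$ for at most two values of $k$. Combining (16), (17) and (18) gives

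$$\mathbb E[\mathcal R(W_{T+1})\mid\mathcal G]\ge cT^{-3}\varepsilon^2\sum_i\min(1,\sigma_i(\Gamma))^2\ge cT^{-C}\sum_{B^{1/b}\le k\le n}\varepsilon^2\psi_k^2 .$$

The good event has probability at least $1/2$, which completes the proof. $\square$
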